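# Integrality Numbers of Fractional Degree-two Polytopes of Bidirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando proved that the fractional degree-two polytope of a bidirected graph is integral exactly when the graph is balanced. For an unbalanced graph we ask how many integral linear forms in the original variables must be restricted to integer values in order to obtain the integer hull. For fractional stable set polytopes we show that the answer is exactly the odd cycle transversal number, so that general forms are no better than single variables. For bidirected graphs they can be exponentially better: we give an example in which $k$ forms suffice but $2^k-1$ variables are needed. Our main theorem limits this saving. For every bidirected graph, whatever its size, $k$ forms that suffice can be replaced by at most $2^{k^{2+o(1)}}$ variables. No bound depending only on $k$ holds when implicants of length three are admitted.

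## 1. Introduction

Bidirected graphs go back to Edmonds and Johnson [6], and Johnson and Padberg [7] used them to represent logical relations between pairs of 0-1 variables. In a *bidirected graph* $G=(V,A;\partial)$ each arc $a$ has a boundary $\partial a\in\mathbf Z^V$ of the form $v+w$, $-v-w$ or $v-w$, where a vertex stands for its unit vector. We say that $a$ is of type (1), (2) or (3), respectively. The case $v=w$ is allowed for the first two types. The *fractional degree-two polytope* $\mathrm{FD2P}(G)$ is given by

$$\langle\partial a,x\rangle\le\tfrac12\langle\partial a,\mathbf 1_V\rangle\quad(a\in A),\qquad 0\le x(v)\le1\quad(v\in V).\tag{1.1}$$

When all arcs are of type (1), we call $G$ *undirected*, and (1.1) describes its fractional stable set polytope. A circle (simple closed path) is *unbalanced* if an odd number of its arcs are of type (1) or (2). A graph without such a circle is *balanced*. Ando [1] proved that $\mathrm{FD2P}(G)$ is always half-integral, and that it is integral if and only if $G$ is balanced.

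We study how far this characterization extends when a few integrality conditions are kept. Let $P\subseteq\mathbf R^V$ be a polytope with integer hull $P_I$. A matrix $W\in\mathbf Z^{k\times V}$ *suffices* for $P$ if

$$\operatorname{conv}\{x\in P\mid Wx\in\mathbf Z^k\}=P_I.\tag{1.2}$$

A set $S\subseteq V$ *suffices* if the matrix whose rows are the unit vectors of $S$ does. We compare three numbers:

- $\iota(G)$, the least number of rows of a matrix that suffices for $\mathrm{FD2P}(G)$;
- $\beta(G)$, the least size of a set that suffices for $\mathrm{FD2P}(G)$;
- $\tau(G)$, the least number of vertices whose deletion makes $G$ balanced.

We have $\iota(G)\le\beta(G)\le\tau(G)$ (see Section 2), and Ando's theorem says that the three numbers vanish together.

They need not be equal. Take variables $t_1\ge t_2\ge t_3$ and attach to each a separate triangle of arcs of type (1). A sufficient set must meet all three triangles. On the other hand, the two conditions

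$$t_2\in\mathbf Z,\qquad t_1-t_3\in\mathbf Z\tag{1.3}$$

make all the $t_j$ integral and yield the integer hull.

The least $k$ in (1.2) is the *integrality number* of Paat, Schlöter and Weismantel [9], who gave upper bounds involving subdeterminants. Bader, Hildebrand, Weismantel and Zenklusen [2] had earlier constructed sufficient matrices from affine TU decompositions. For lower bounds, the closest works are those of Cevallos, Weltge and Zenklusen [3] and of Schade, Sinha and Weltge [12]. The latter give $n$-vertex graphs for which every mixed-integer extended formulation of the stable set polytope of subexponential size has $\Omega(n/\log^2n)$ integer variables. Those bounds allow auxiliary variables and concern particular graphs. Ours concern the given inequalities, without auxiliary variables, and hold for every graph.

Several ideas below are borrowed. Counting residues modulo two is a familiar way to bound the number of integer variables, as in the midpoint lemma of Lubin, Vielma and Zadik [8]. The flatness theorem is used for the same purpose in [3]. Our example rests on the logarithmic encoding of a choice among alternatives (see Vielma and Nemhauser [14]). The closure of degree-two systems under medians is classical (see Schaefer [13]).

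Section 2 describes sufficient sets in terms of ideals. In Section 3 we prove $\iota(G)=\tau(G)$ for undirected graphs. We obtain the value $\tau(G)$ for all bidirected graphs when one matrix has to serve every integral right-hand side, and then construct graphs with $\iota(G)=k$ and $\beta(G)=2^k-1$. Section 4 contains the main result: for every bidirected graph, $\iota(G)\le k$ implies $\beta(G)\le2^{k^{2+o(1)}}$. In Section 5 we show that this has no analogue for implicants of length three.

## 2. Ideals and Sufficient Sets

The *ideal polytope* $\mathrm{IP}(G)$ consists of the vectors $y\in[-1,1]^V$ such that

$$\langle\partial a,y\rangle\le0\quad(a\in A).\tag{2.1}$$

We call its integral points *ideals*. An ideal $y$ is *spanning* if its support $\operatorname{supp}y$ is $V$. We use the following facts from [1, Proposition 2.1, Theorem 2.3, Lemma 3.2 and the proof of Theorem 3.3].

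- The map $x\mapsto2x-\mathbf 1_V$ takes $\mathrm{FD2P}(G)$ onto $\mathrm{IP}(G)$, and its integral points onto the spanning ideals.
- Every vertex of $\mathrm{IP}(G)$ is an ideal.
- If $G$ is balanced, it has a pair of spanning ideals $s,-s$, and its *incidence matrix*, with rows $\partial a$ $(a\in A)$, is totally unimodular.

Write $y\preceq z$ if $z$ agrees with $y$ on $\operatorname{supp}y$. The *common part* $y\sqcap z$ equals $y$ where $y$ and $z$ agree, and is zero elsewhere. The *composition* $y\circ z$ equals $y$ on $\operatorname{supp}y$ and $z$ elsewhere. The *median* of three $\pm1$-vectors is their coordinatewise majority.

**Lemma 2.1:** *Common parts and compositions of ideals are ideals. The median of three spanning ideals is a spanning ideal.*

(Proof) Each inequality in (2.1) has the form $\pm y(v)\le\pm y(w)$. It is therefore preserved when an odd nondecreasing function is applied to all coordinates. The composition is $\operatorname{sgn}(2y+z)$, and the median is $\operatorname{sgn}(z+z'+z'')$. The common part is $\varphi(y+z)$, where $\varphi(t)=\operatorname{sgn}t$ for $|t|\ge2$ and $\varphi(t)=0$ otherwise. □

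For $c\in\mathbf Z^A$ and $l,u\in\mathbf Z^V$ put

$$P(G;c,l,u)=\{x\mid\langle\partial a,x\rangle\le c(a)\ (a\in A),\ l\le x\le u\}.\tag{2.2}$$

**Lemma 2.2:** *Let $C$ be an unbalanced circle and let $x\in P=P(G;c,l,u)$. If $x$ equals $1/2$ on the vertices of $C$ and the inequalities of the arcs of $C$ are tight at $x$, then $x\notin P_I$. For $P=\mathrm{FD2P}(G)$ the second assumption follows from the first.*

(Proof) For $a\in C$ the number $c(a)=\langle\partial a,x\rangle$ is $\pm1$ if $a$ is of type (1) or (2), and is zero otherwise. Hence $\sum_{a\in C}c(a)$ is odd. All coordinates of $\sum_{a\in C}\partial a$ are even, so no integral point is tight on all arcs of $C$. Thus $x$ lies on a face of $P$ without integral points. The last assertion is immediate from (1.1). □

**Lemma 2.3:** *A set $S$ suffices for $\mathrm{FD2P}(G)$ if and only if $G-\operatorname{supp}y$ is balanced for every ideal $y$ with $S\subseteq\operatorname{supp}y$.*

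(Proof) For necessity, apply Lemma 2.2 to $(y+\mathbf 1_V)/2$.

For sufficiency, note that the points of $\mathrm{FD2P}(G)$ that are integral on $S$ form a union of faces. A vertex of such a face corresponds to an ideal $y$ with $S\subseteq\operatorname{supp}y$. Choose spanning ideals $s,-s$ of $G-\operatorname{supp}y$ and extend them by zeros. If an arc $a$ has exactly one end in $\operatorname{supp}y$, that end contributes $-1$ to $\langle\partial a,y\rangle$. It follows that $y+s$ and $y-s$ are spanning ideals of $G$. Their midpoint is $y$, so the vertex belongs to the integer hull. □

In particular, $\iota(G)\le\beta(G)\le\tau(G)$.

## 3. Integrality Numbers and Balancedness

We first give two situations in which general forms save nothing.

**Theorem 3.1:** *For every undirected graph $G$ we have $\iota(G)=\beta(G)=\tau(G)$. More precisely, if $W$ suffices for $\mathrm{FD2P}(G)$, then every column basis of $W$ modulo two meets all the odd circles of $G$.*

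(Proof) Let $S\subseteq V$ index a basis of the column space of $W$ modulo two, and suppose that an odd circle $C$ avoids $S$. Modulo two, the sum of the columns indexed by $V(C)$ equals the sum of those indexed by some $S'\subseteq S$. Define

$$x(v)=\begin{cases}1/2&(v\in V(C)\cup S')\\0&(\text{otherwise}).\end{cases}\tag{3.1}$$

Then $Wx$ is integral, and $x\in\mathrm{FD2P}(G)$ because all arcs are of type (1). By Lemma 2.2 the point $x$ is outside the integer hull, a contradiction. Hence $\tau(G)\le|S|$, and $|S|$ is at most the number of rows of $W$. □

For instance, the Escher walls (see [10]) are $n$-vertex graphs without two disjoint odd circles that have $\tau=\Omega(\sqrt n)$. Their integrality numbers are therefore $\Omega(\sqrt n)$. This happens although their incidence matrices have no subdeterminant exceeding two in absolute value and their stable set polytopes have extended formulations of size $O(n^2)$ [4].

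The *affine TU-dimension* [2] of an integral matrix $N$ is the least number of rows of $W$ in a decomposition $N=\tilde N+UW$, where $U$ is integral and $\binom{\tilde N}{W}$ is totally unimodular.

**Theorem 3.2:** *For a bidirected graph $G$ and an integer $k\ge0$ the following are equivalent.*

(i) $\tau(G)\le k$.

(ii) *The incidence matrix $N$ of $G$ has affine TU-dimension at most $k$.*

(iii) *Some integral matrix with at most $k$ rows suffices for $P(G;c,l,u)$ for all integral $c,l,u$.*

(Proof) (i)⇒(ii): Suppose that $G-S$ is balanced and $|S|\le k$. Let $W$ consist of the unit rows of $S$, and obtain $\tilde N$ by replacing the columns of $N$ indexed by $S$ with zeros. Then $N=\tilde N+UW$, where $U$ consists of the replaced columns. Each row of $\binom{\tilde N}{W}$ is a row of the incidence matrix of $G-S$, a signed unit vector, or zero. So this matrix is totally unimodular.

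(ii)⇒(iii): This is the argument of [2]. For integral $d$, the section of (2.2) by $Wx=d$ is given by $\tilde Nx\le c-Ud$, $Wx=d$, $l\le x\le u$. It is integral by total unimodularity.

(iii)⇒(i): Let $S$ index a column basis of the given matrix $W$ modulo two. If an unbalanced circle $C$ avoids $S$, define $x$ as in (3.1), so that $Wx$ is integral. Take $l=0$, $u=\mathbf 1_V$ and $c(a)=\lceil\langle\partial a,x\rangle\rceil$. Then $x$ is feasible and the arcs of $C$ are tight at $x$. Lemma 2.2 gives a contradiction. □

By [1, Corollary 3.4], integrality of $\mathrm{FD2P}(G)$ is equivalent to integrality of all the polytopes (2.2). The next theorem shows that the corresponding statement for $k$ forms fails by an exponential margin.

**Theorem 3.3:** *For every $k\ge1$ there is a bidirected graph $G$ with $3(2^k-1)$ vertices such that*

$$\iota(G)=k,\qquad\beta(G)=\tau(G)=2^k-1.\tag{3.2}$$

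(Proof) Put $m=2^k-1$. Using the same letter for a vertex and its variable, let $G$ correspond to

$$t_1\ge\cdots\ge t_m,\qquad t_j+a_j\le1,\quad t_j+b_j\le1,\quad a_j+b_j\le1\quad(j=1,\cdots,m).\tag{3.3}$$

Deleting the $t_j$ leaves a matching, so $\tau(G)\le m$. For each $j$ consider the point with $t_1=\cdots=t_{j-1}=1$, $t_j=a_j=b_j=1/2$ and all other coordinates zero. It is feasible and, by Lemma 2.2, outside the integer hull. Hence a sufficient set meets each of the $m$ triangles, and $\beta(G)=\tau(G)=m$.

List the vectors of $\{0,1\}^k$ as $p_0=0,p_1,\cdots,p_m$. Put $t_0=1$ and $t_{m+1}=0$, and define $W$ by

$$Wx=\sum_{j=1}^m t_j(p_j-p_{j-1})=\sum_{j=0}^m(t_j-t_{j+1})p_j.\tag{3.4}$$

For feasible $x$ this is a convex combination of distinct vertices of the unit cube. It is integral only if one coefficient equals one, and then all the $t_j$ are integral. Thus $W$ suffices and $\iota(G)\le k$.

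Now let $W$ be any integral matrix with $k-1$ rows, and read its columns modulo two. Let $h_j$ be the sum of the columns of $a_j$ and $b_j$. Let $r_j$ be the sum of the columns of $t_1,\cdots,t_j$, with $r_0=0$.

The $2^k$ vectors $r_0,\cdots,r_m$ take at most $2^{k-1}$ values. So at least $2^{k-1}$ indices $j\in\{1,\cdots,m\}$ satisfy $r_{j-1}=r_{j'}$ for some $j'\ge j$. At most $k-1$ indices $j$ have $h_j$ outside the span of $h_{j+1},\cdots,h_m$. Since $2^{k-1}>k-1$, we can choose $j\le j'$ and $J\subseteq\{j,\cdots,m\}$ with

$$r_{j-1}=r_{j'},\qquad j\in J,\qquad\sum_{i\in J}h_i=0.\tag{3.5}$$

Set $t_i=1$ for $i<j$, $t_i=1/2$ for $j\le i\le j'$, and $a_i=b_i=1/2$ for $i\in J$. Set all other coordinates to zero. This point $x$ is feasible, $Wx$ is integral, and $x$ equals $1/2$ on the $j$-th triangle. Therefore $W$ does not suffice. □

## 4. A Lower Bound for All Bidirected Graphs

No unbounded function of $\tau(G)$ is a lower bound for $\iota(G)$. Indeed, take $m$ disjoint undirected triangles $\{a_j,b_j,c_j\}$ and a further variable $h$ with $a_j\le h$ and $b_j+h\le1$ for all $j$. Then $\tau(G)\ge m$, while $\{h\}$ suffices by Lemma 2.3. We show in this section that $\beta(G)$ does give a lower bound.

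We use the flatness theorem with the estimate of Reis and Rothvoss.

**Theorem 4.1** (Flatness theorem [11]): *There are an absolute constant $\gamma$ and numbers $f(k)$ with $1\le f(k)\le\gamma k(\log_22k)^\gamma$ such that the following holds. If $1\le j\le k$ and a $j$-dimensional polytope $Q\subseteq\mathbf R^j$ contains no integral point, then some nonzero $\theta\in\mathbf Z^j$ satisfies*

$$\max_{x\in Q}\langle\theta,x\rangle-\min_{x\in Q}\langle\theta,x\rangle\le f(k).\qquad\square$$

Throughout the section we fix $G$ and a matrix $W\in\mathbf Z^{k\times V}$ with $k\ge1$. Let $q$ be the least power of two greater than $4f(k)$, so that $8\le q\le8f(k)$. Write $\mathbf Z_q=\mathbf Z/q\mathbf Z$. For an integral vector $y$, let $\rho(y)\in\mathbf Z_q^k$ be the residue of $Wy$ modulo $q$.

We shall construct a list of ideals whose length depends only on $k$. For each spanning ideal $z$, the members of the list below $z$ will have a convex combination $\bar y$ with $W\bar y\in Wz+2\mathbf Z^k$. We will deduce this from their residues alone. That matters because the next lemma, which preserves only residues, lets us specify each member by a bounded number of coordinates.

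We say that $D\subseteq\operatorname{supp}y$ *determines* the ideal $y$ if $y\preceq z$ for every ideal $z$ that agrees with $y$ on $D$.

**Lemma 4.2:** *For every ideal $y$ there is an ideal $y'\preceq y$ with $\rho(y')=\rho(y)$ that is determined by fewer than $q^k$ vertices.*

(Proof) Choose an ideal $y'\preceq y$ with $\rho(y')=\rho(y)$ and with minimal support. By Lemma 2.1, the supports of the ideals below $y'$ are closed under union and intersection. They include $\emptyset$ and $\operatorname{supp}y'$. For $v,w\in\operatorname{supp}y'$ write $v\to w$ if each of these supports that contains $v$ also contains $w$. The supports are then exactly the sets closed under $\to$.

Let $C_1,\cdots,C_r$ be the strong components of this relation that are entered from no other component. Setting $y'$ to zero on any union of them gives an ideal. Let $y_i$ be the restriction of $y'$ to $C_i$, extended by zeros. If $r\ge q^k$, two of the $r+1$ partial sums of $\rho(y_1),\cdots,\rho(y_r)$ coincide. Some nonempty union of the $C_i$ can then be removed without changing the residue, contrary to minimality. Hence $r<q^k$.

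Let $D$ contain one vertex of each $C_i$. If an ideal $z$ agrees with $y'$ on $D$, then $\operatorname{supp}(z\sqcap y')$ is closed under $\to$ and contains $D$. It is therefore all of $\operatorname{supp}y'$, and $y'\preceq z$. □

Let $\Gamma$ be a subgroup of $\mathbf Z_q^k$. We call a nonempty subset $R$ of a coset of $\Gamma$ *spread* in that coset if the following holds. For every nonzero homomorphism $\psi:\Gamma\to\mathbf Z_2$ there are $r\in R$ and $g_1,\cdots,g_q\in\Gamma$, not necessarily distinct, such that

$$\psi(g_1)=\cdots=\psi(g_q)=1,\qquad r+\sum_{i\in J}g_i\in R\quad(J\subseteq\{1,\cdots,q\}).\tag{4.1}$$

**Lemma 4.3:** *Let $b\in\mathbf Z^k$ and let $X\subseteq\mathbf Z^k$ be finite. If the residues of $X$ modulo $q$ form a spread subset of the coset $b+\Gamma$, then $\operatorname{conv}X$ meets $b+2\mathbf Z^k$.*

(Proof) The order of $\Gamma$ is a power of two, so every proper subgroup lies in the kernel of a nonzero homomorphism to $\mathbf Z_2$. By (4.1), the differences of the residues of $X$ lie in no such kernel. Hence they generate $\Gamma$. It follows that some affine combination $b'$ of $X$ with integral coefficients is congruent to $b$ modulo $q$. In particular, $b'+2\mathbf Z^k=b+2\mathbf Z^k$.

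Let $L$ be the linear span of $X-b'$. If $L=\{0\}$, then $X=\{b'\}$ and we are done. Otherwise, suppose that the conclusion fails. The polytope $\frac12(\operatorname{conv}X-b')$ has full dimension in $L$ and misses the lattice $L\cap\mathbf Z^k$. Apply Theorem 4.1 in this lattice. Since the lattice is a direct summand of $\mathbf Z^k$, the resulting functional extends to some $\theta\in\mathbf Z^k$. We obtain

$$0<\max_{x\in X}\langle\theta,x\rangle-\min_{x\in X}\langle\theta,x\rangle\le2f(k)<q/2.\tag{4.2}$$

Regard $\theta$ also as a homomorphism $\mathbf Z_q^k\to\mathbf Z_q$. If $\theta(\Gamma)=\{0\}$, all values of $\theta$ on $X$ are congruent modulo $q$. This contradicts (4.2).

Thus $\theta(\Gamma)$ is a nontrivial cyclic group whose order is a power of two, and it contains $q/2$. Let $\psi$ be $\theta$ followed by the homomorphism of $\theta(\Gamma)$ onto $\mathbf Z_2$, and take $g_1,\cdots,g_q$ as in (4.1). Each $\theta(g_i)$ generates $\theta(\Gamma)$. If $B$ is a nonempty proper subset of a finite cyclic group with generator $g$, then $B\cup(B+g)$ is larger than $B$. Hence the subset sums of the $\theta(g_i)$ exhaust $\theta(\Gamma)$. Two values of $\theta$ on $X$ therefore differ by $q/2$ modulo $q$, again contradicting (4.2). □

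We next look for spread sets among the residues of ideals. Let $\mathcal F$ be a nonempty family of spanning ideals, and let $y_{\mathcal F}$ be the common part of all its members. A *side* of $\mathcal F$ is a set

$$H=\{z\in\mathcal F\mid z(v)=\epsilon\}\qquad(v\in V,\ \epsilon=\pm1)\tag{4.3}$$

that is neither empty nor equal to $\mathcal F$. Sides are ordered by inclusion. Let $e_H\in\{0,\pm1\}^V$ be the sum of $\epsilon v$ over all pairs $(v,\epsilon)$ that define $H$. Then $e_{\mathcal F\setminus H}=-e_H$, and for $z,z'\in\mathcal F$ we have

$$z=y_{\mathcal F}+\sum_{H\ni z}e_H,\qquad\frac{z-z'}2=\sum_{H\ni z,\ H\not\ni z'}e_H.\tag{4.4}$$

**Lemma 4.4:** *If $\mathcal F$ is closed under medians, then for each side $H$ there are $z,z'\in\mathcal F$ with $z-z'=2e_H$.*

(Proof) Choose $z\in H$ and $z'\in\mathcal F\setminus H$ that differ in as few coordinates as possible. Suppose that another side $H'$ contains $z$ but not $z'$. Take $z''$ in the symmetric difference of $H$ and $H'$, and let $\hat z$ be the median of $z,z',z''$. It agrees with $z$ and $z'$ where these two agree, and with $z''$ elsewhere. If $z''\in H\setminus H'$, the pair $(\hat z,z')$ contradicts our choice. If $z''\in H'\setminus H$, the pair $(z,\hat z)$ does. So there is no such $H'$, and (4.4) gives the assertion. □

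Let $\Gamma(\mathcal F)$ be the subgroup of $\mathbf Z_q^k$ generated by the residues $\rho(e_H)$. For a homomorphism $\psi:\Gamma(\mathcal F)\to\mathbf Z_2$, call a side $H$ *$\psi$-odd* if $\psi(\rho(e_H))=1$. The complement of a $\psi$-odd side is $\psi$-odd.

We call $\mathcal F$ *wide* if for every nonzero $\psi$ there is an antichain of $2q$ $\psi$-odd sides. In particular, $\mathcal F$ is wide when $\Gamma(\mathcal F)=\{0\}$.

**Lemma 4.5:** *The spanning ideals of $G$ can be partitioned into at most $q^{2qk}$ wide families.*

(Proof) We prove by induction on $s$ that a nonempty family $\mathcal F$, closed under medians and with $|\Gamma(\mathcal F)|\le2^s$, can be partitioned into at most $2^{2qs}$ wide families. By Lemma 2.1, the lemma is the case $s=k\log_2q$.

There is nothing to prove if $\mathcal F$ is wide, and this covers $s=0$. Otherwise, choose a nonzero $\psi$ that violates the definition. By Dilworth's theorem [5], the $\psi$-odd sides can be partitioned into chains $\mathcal C_1,\cdots,\mathcal C_d$ with $d<2q$. Let $n_i(z)$ be the number of members of $\mathcal C_i$ that contain $z$. Partition $\mathcal F$ according to the vector

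$$(n_1(z),\cdots,n_d(z))\bmod2.\tag{4.5}$$

There are at most $2^{2q}$ nonempty classes. Let $\mathcal F'$ be one of them.

A median lies in a side exactly when at least two of its three arguments do. Since $\mathcal C_i$ is a chain, the value of $n_i$ at a median is the middle one of its values at the three arguments. Hence $\mathcal F'$ is closed under medians.

For $z,z'\in\mathcal F'$, the number of $\psi$-odd sides of $\mathcal F$ that contain $z$ but not $z'$ is

$$\sum_{i=1}^d\max\{n_i(z)-n_i(z'),0\},\tag{4.6}$$

which is even. By (4.4), the residue $\rho((z-z')/2)$ belongs to $\Gamma(\mathcal F)$ and lies in $\ker\psi$. By Lemma 4.4, every generator of $\Gamma(\mathcal F')$ is a residue of this form. Thus $\Gamma(\mathcal F')\subseteq\ker\psi$ and $|\Gamma(\mathcal F')|\le2^{s-1}$. Applying the induction hypothesis to each class completes the proof. □

**Lemma 4.6:** *For every wide family $\mathcal F$ there is a set $\mathcal Y$ of at most $2^{k+3q+1}$ ideals such that, for each $z\in\mathcal F$, the set*

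$$\{\rho(y)\mid y\in\mathcal Y,\ y\preceq z\}\tag{4.7}$$

*is a spread subset of $\rho(z)+\Gamma(\mathcal F)$.*

(Proof) Let $\mathcal H$ be an upward closed collection of sides with a common member $z$, and put

$$y(\mathcal H)=y_{\mathcal F}+\sum_{H\in\mathcal H}e_H.\tag{4.8}$$

The common part of the members of a side $H$ is $y_{\mathcal F}+\sum_{H'\supseteq H}e_{H'}$. The vector $y(\mathcal H)$ is the composition of $y_{\mathcal F}$ and these common parts for $H\in\mathcal H$. By Lemma 2.1 it is an ideal, and $y(\mathcal H)\preceq z$.

For each nonzero $\psi$ fix an antichain of $2q$ $\psi$-odd sides. Their complements form another such antichain. Consider each set $\mathcal A$ of $q$ sides that is contained in one of these two antichains and has a common member. Let $\mathcal A^{\uparrow}$ be its upward closure. The members of $\mathcal A$ are minimal in $\mathcal A^{\uparrow}$. So for each $\mathcal B\subseteq\mathcal A$ we have an ideal

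$$y(\mathcal A^{\uparrow}\setminus\mathcal B)=y(\mathcal A^{\uparrow})-\sum_{H\in\mathcal B}e_H.\tag{4.9}$$

Let $\mathcal Y$ consist of $y_{\mathcal F}$ and all the ideals (4.9). The group $\Gamma(\mathcal F)$ can be generated by $k$ elements, so there are at most $2^k-1$ choices of $\psi$. For each there are at most $2^{2q+1}$ choices of $\mathcal A$ and $2^q$ choices of $\mathcal B$. This gives the bound on $|\mathcal Y|$.

Now fix $z\in\mathcal F$. The set (4.7) contains $\rho(y_{\mathcal F})$. It lies in $\rho(z)+\Gamma(\mathcal F)$ by (4.4) and (4.8). For each nonzero $\psi$, one of the two antichains has $q$ members that contain $z$. Take these as $\mathcal A$. All the corresponding ideals (4.9) lie below $z$, and (4.1) holds with the elements $-\rho(e_H)$ $(H\in\mathcal A)$. □

We can now prove the main theorem.

**Theorem 4.7:** *Let $G$ be a bidirected graph. If an integral matrix with $k\ge1$ rows suffices for $\mathrm{FD2P}(G)$, then so does a set of at most $q^{4qk}$ vertices, where $q$ is the least power of two greater than $4f(k)$. In particular,*

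$$\beta(G)\le2^{k^{2+o(1)}},\tag{4.10}$$

*where the $o(1)$ term depends only on $k$ and tends to zero as $k\to\infty$.*

(Proof) Let $W$ be the matrix. Suppose first that $G$ has no spanning ideal. Composing all the ideals, we see that some vertex $v$ lies in the support of none of them. Then $\{v\}$ suffices by Lemma 2.3. So assume that a spanning ideal $z_0$ exists.

Partition the spanning ideals by Lemma 4.5, and apply Lemma 4.6 to each part. Replace each of the resulting ideals $y$ by the ideal $y'$ of Lemma 4.2, and let $S$ be the union of the determining sets. Since $q\ge8$ and $k\ge1$,

$$|S|\le q^{2qk}\cdot2^{k+3q+1}\cdot q^k\le q^{4qk}.\tag{4.11}$$

We verify the condition of Lemma 2.3. Let $\hat y$ be an ideal with $S\subseteq\operatorname{supp}\hat y$. Then $z=\hat y\circ z_0$ is a spanning ideal that agrees with $\hat y$ on $S$. Let $\mathcal F$ be the part containing $z$, let $\mathcal Y$ be its set of ideals, and put

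$$\mathcal Y'=\{y'\mid y\in\mathcal Y,\ y\preceq z\}.\tag{4.12}$$

Each $y'\in\mathcal Y'$ lies below $z$ and is determined by a subset of $S$. Therefore $y'\preceq\hat y$.

The residues of $\mathcal Y'$ form the spread set (4.7). By Lemma 4.3, some convex combination $\bar y$ of $\mathcal Y'$ satisfies

$$W\bar y\in Wz+2\mathbf Z^k=W\mathbf 1_V+2\mathbf Z^k.\tag{4.13}$$

The point $\bar x=(\bar y+\mathbf 1_V)/2$ lies in $\mathrm{FD2P}(G)$, and $W\bar x$ is integral. Since $W$ suffices, $\bar x$ belongs to the integer hull.

All members of $\mathcal Y'$ vanish outside $\operatorname{supp}\hat y$, so $\bar x$ equals $1/2$ there. By Lemma 2.2, $G-\operatorname{supp}\hat y$ has no unbalanced circle. Hence $S$ suffices. Finally, (4.10) follows from $q\le8f(k)$ and the estimate in Theorem 4.1. □

Combining Theorems 3.3 and 4.7 gives the following.

**Corollary 4.8:** *Let $B(k)$ be the supremum of $\beta(G)$ over all bidirected graphs with $\iota(G)\le k$. Then $B(k)$ is finite for every $k\ge1$, and*

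$$2^k-1\le B(k)\le2^{k^{2+o(1)}}.\tag{4.14}$$

*In particular, $\iota(G)\ge(\log\beta(G))^{1/2-o(1)}$ as $\beta(G)\to\infty$.* □

We have not determined the growth of $\log B(k)$ between $k$ and $k^{2+o(1)}$. We know of no graph with $\beta(G)\ge2^{\iota(G)}$.

## 5. Implicants of Length Three

An *implicant* $(J^+,J^-)$ of a set system forbids the sets that contain $J^+$ and avoid $J^-$ (see [1, Section 4]). Its *length* is $|J^+\cup J^-|$, and it corresponds to the inequality

$$\sum_{v\in J^+}x(v)-\sum_{v\in J^-}x(v)\le|J^+|-1.\tag{5.1}$$

Implicants of length two give degree-two inequalities. We show that Theorem 4.7 does not extend beyond this length.

**Theorem 5.1:** *For every $m\ge1$ there is a polytope $P\subseteq[0,1]^{3m+1}$, defined by the bounds and by inequalities (5.1) of length two and three, for which a matrix with one row suffices but no set of fewer than $m$ variables does.*

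(Proof) Take variables $t_1,\cdots,t_{2m+1}$ and $u_1,\cdots,u_m$ in $[0,1]$, subject to

$$t_{j+1}-t_j\le0,\qquad t_j-t_{j+1}-u_{\lceil j/2\rceil}\le0\qquad(j=1,\cdots,2m).\tag{5.2}$$

Put $t_0=1$, $t_{2m+2}=0$ and $d_j=t_j-t_{j+1}$ for $0\le j\le2m+1$. On $P$ the $d_j$ are nonnegative and have sum one.

Suppose that the form $\sum_{i=1}^m(t_{2i-1}-t_{2i})$ is integral at $x\in P$. If its value is zero, then $d_{2i-1}=0$ for $i=1,\cdots,m$. Otherwise its value is one, and $d_{2i}=0$ for $i=1,\cdots,m$. In either case (5.2) gives

$$u_i\ge d_{2i-1}+d_{2i}\qquad(i=1,\cdots,m).\tag{5.3}$$

For $0\le j\le2m+1$ let $z^j$ be the 0-1 solution in which $t_l=1$ exactly for $l\le j$, and $u_i=1$ exactly when $j\in\{2i-1,2i\}$. By (5.3), $x$ is obtained from $\sum_jd_jz^j$ by increasing some coordinates $u_i$ within $[0,1]$. Setting a coordinate $u_i$ to one preserves the 0-1 solutions, so such increases preserve $P_I$. Thus $x\in P_I$, and the single form suffices.

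The argument also shows that (5.3) holds at every 0-1 solution, and hence on $P_I$. Fix $i$, and set $t_j=1$ for $j<2i$, $t_j=0$ for $j>2i$, $t_{2i}=u_i=1/2$, and $u_l=1$ for $l\ne i$. This point lies in $P$ and violates (5.3). Its only fractional coordinates are $t_{2i}$ and $u_i$. A sufficient set must therefore meet each of the $m$ disjoint pairs $\{t_{2i},u_i\}$. □

## References

[1] K. Ando: Fractional degree-two polytopes and ideal polytopes of bidirected graphs. Institute of Socio-Economic Planning, University of Tsukuba (1995, revised 1996).

[2] J. Bader, R. Hildebrand, R. Weismantel and R. Zenklusen: Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming* **169** (2018) 565-584.

[3] A. Cevallos, S. Weltge and R. Zenklusen: Lifting linear extension complexity bounds to the mixed-integer setting. In: *Proceedings of SODA 2018*; arXiv:1712.02176.

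[4] M. Conforti, S. Fiorini, T. Huynh and S. Weltge: Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. arXiv:1911.12179.

[5] R. P. Dilworth: A decomposition theorem for partially ordered sets. *Annals of Mathematics* **51** (1950) 161-166.

[6] J. Edmonds and E. L. Johnson: Matching: a well-solved class of integer linear programs. In: *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970).

[7] E. L. Johnson and M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs. *Annals of Discrete Mathematics* **16** (1982) 169-187.

[8] M. Lubin, J. P. Vielma and I. Zadik: Mixed-integer convex representability. *Mathematics of Operations Research* **47** (2022) 720-749.

[9] J. Paat, M. Schlöter and R. Weismantel: The integrality number of an integer program. *Mathematical Programming* **192** (2022) 271-291.

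[10] B. Reed: Mangoes and blueberries. *Combinatorica* **19** (1999) 267-296.

[11] V. Reis and T. Rothvoss: The subspace flatness conjecture and faster integer programming. In: *Proceedings of FOCS 2023*.

[12] J. Schade, M. Sinha and S. Weltge: Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. In: *Proceedings of IPCO 2024*.

[13] T. J. Schaefer: The complexity of satisfiability problems. In: *Proceedings of STOC 1978*, pp. 216-226.

[14] J. P. Vielma and G. L. Nemhauser: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming* **128** (2011) 49-72.
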